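# Beyond the First Gradient: Conditional Limits on Least-Squares Training of Kronecker Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai et al. (2026) show that Kronecker adapters align with the first gradient of full fine-tuning. Their theorem assumes isotropic inputs and a number of components $r$ at least the Kronecker rank $r^*$ of that gradient. We ask how well any algorithm can minimize their least-squares loss when either assumption is removed.

On $N\gg d$ random sign inputs of dimension $d$, truncating the first gradient gives relative excess loss $O(\sqrt{d/N})$. Under the randomized Exponential Time Hypothesis, we prove that improving this by a factor $d^{\delta}$ takes time $d^{\Omega(\delta r^2r_2^2)}$, where $r_2$ is the number of input blocks. This holds for $r_2\ge2$, sufficiently large $rr_2$, and $d^{1+\delta}\le N\le \mathrm{poly}(d)$, with worst-case labels chosen after the inputs.

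Under the same hypothesis, for anisotropic inputs, $r_2\ge4$ and large $rr_2$, even a polynomial-factor approximation takes time $d^{\Omega(r^2r_2^2)}$, and this remains true when $r=r^*$. An exact algorithm running in time $d^{O(r^2r_2^2)}$ shows that the exponent has the right order. With $r_2=1$, which includes LoRA, a singular value decomposition suffices.

## 1 Introduction

Adapters fine-tune a frozen weight $W_0\in\mathbb R^{d\times d}$ through a structured update $M$. LoRA (Hu et al., 2022) takes $M$ to have low rank. Kronecker adapters (Edalati et al., 2022) obtain higher rank at the same parameter count. In the formulation of Bai et al. (2026),

$$
M=\sum_{i=1}^r B^{(i)}\otimes A^{(i)},\qquad A^{(i)}\in\mathbb R^{r_1\times d/r_2},\quad B^{(i)}\in\mathbb R^{d/r_1\times r_2}. \tag{1}
$$

The triple $(r_1,r_2,r)$ is the *configuration*, and LoRA is the case $r_1=r_2=1$.

Bai et al. study a linear model with squared loss. Their Theorem 3.2 states that gradient descent from a small initialization aligns the adapter with the Kronecker singular subspace of the first gradient $G_0$. It assumes isotropic sub-Gaussian inputs and $r\ge r^*$, where $r^*$ is the Kronecker rank of $G_0$. From their bounds they recommend a small $r_1$ and a large $r_2$.

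For LoRA, alignment is the starting point of a global convergence theory (Zhang et al., 2025), and the least-squares optimum can be computed without either assumption. One might hope for the same here. The hope matters because generic labels give $G_0$ full Kronecker rank, and layer inputs need not be isotropic. We therefore ask:

- *how much can an efficient algorithm improve on the first gradient*, and
- *how does the cost of doing so depend on the configuration?*

We make three contributions. Both lower bounds assume the randomized Exponential Time Hypothesis (ETH) and a sufficiently large product $rr_2$.

- **An accuracy barrier on isotropic inputs.** The truncated first gradient has relative excess loss $O(\sqrt{d/N})$. For $r_2\ge2$ and $d^{1+\delta}\le N\le\mathrm{poly}(d)$, gaining a further factor $d^\delta$ takes time $d^{\Omega(\delta r^2r_2^2)}$. The inputs are uniformly random signs. Only the labels are adversarial, and they have $r^*>r$.
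- **Inapproximability on anisotropic inputs.** For $r_2\ge4$, approximating the optimal loss within any fixed polynomial factor takes time $d^{\Omega(r^2r_2^2)}$. This holds even if $r=r^*$ and the first gradient is well conditioned.
- **A matching algorithm.** Every instance can be solved in time $d^{O(r^2r_2^2)}$ times a polynomial in the input length. The exponent does not involve $r_1$.

**Table 1.** Cost of least-squares training. The lower bounds carry the assumptions above.

| Setting | Goal | Cost |
|---|---|---|
| $r_2=1$, full-rank inputs | optimum | one SVD after whitening |
| random signs, $r=r^*$, large $N$ | optimum | linear convergence |
| random signs, any $r$ | accuracy $O(\sqrt{d/N})$ | one SVD |
| random signs, $r<r^*$, $r_2\ge2$ | accuracy $d^{-\delta}\sqrt{d/N}$ | $d^{\Omega(\delta r^2r_2^2)}$ |
| anisotropic, $r=r^*$, $r_2\ge4$ | factor $\mathrm{poly}(d)$ | $d^{\Omega(r^2r_2^2)}$ |
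| arbitrary | any attainable loss | $d^{O(r^2r_2^2)}$ |

### 1.1 Related Works

**Kronecker adapters and regression.** Van Loan and Pitsianis (1993) reduced Kronecker approximation in Frobenius norm to an SVD. Chen and Tang (2024) use this decomposition for matrix-valued regression. Li et al. (2026) compare the sets of updates that LoRA and Kronecker adapters can represent. Our subject is the cost of finding the best update within such a set.

**Hardness of low-rank problems.** The closest hardness result is that of Gillis and Glineur (2011), who prove that rank-one weighted low-rank approximation is NP-hard. Their problem embeds in ours with one active output, a designed diagonal covariance and unbounded $r_2$. NP-hardness on designed inputs is therefore already known. Razenshteyn et al. (2016) give parameterized algorithms and lower bounds for the weighted problem. Lai et al. (2024) prove that quadratic optimization over a Grassmannian is NP-hard. To our knowledge, the exponent $r^2r_2^2$, hardness on random inputs, and the barrier $\sqrt{d/N}$ are new.

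**Techniques.** Our exact algorithm applies a theorem of Grigoriev and Pasechnik (2005), which extends work of Barvinok (1993). Splitting Boolean variables into groups and listing each group's assignments is standard; see Pătraşcu and Williams (2010). Lemma D.1 is a quantitative form of the familiar description of the commutant of a full matrix algebra.

### 1.2 Notations

We assume that $r_1r_2$ divides $d$, and write $q=r_2$, $n=d/q$ and $p=d/r_1$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $[S,T]=ST-TS$. The set of $n\times r$ matrices with orthonormal columns is $\mathrm{St}(n,r)$. We put $U_A=I_q\otimes A$. For a $q\times q$ block matrix $S$, we put $\mathrm{tr}_qS=\sum_uS_{uu}$. The $r\times r$ shift is $J=\sum_{i<r}e_ie_{i+1}^\top$. In the proofs, $\mathrm{poly}(m)$ denotes a quantity at most $m^C$ for an absolute constant $C$.

## 2 Preliminaries

### 2.1 Kronecker Adapters

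Let $\mathcal K$ be the set of matrices of the form (1). Given $X,Y\in\mathbb R^{d\times N}$, define

$$
\mathcal L(M)=\frac1{2N}\|Y-(W_0+M)X\|_F^2,\qquad \mathcal L^*=\inf_{M\in\mathcal K}\mathcal L(M).
$$

With $\Sigma=XX^\top/N$ and $G_0=(Y-W_0X)X^\top/N$, twice the decrease in loss is

$$
\mathcal D(M):=2\mathcal L(0)-2\mathcal L(M)=2\langle G_0,M\rangle-\mathrm{tr}(M\Sigma M^\top). \tag{2}
$$

The map $\operatorname{Kreshape}$ permutes entries and sends $B\otimes A$ to $\operatorname{vec}(A)\operatorname{vec}(B)^\top$. It identifies $\mathcal K$ with the matrices of rank at most $r$. We write $[Z]_r$ for a nearest point of $\mathcal K$ to $Z$, obtained by truncating the SVD of $\operatorname{Kreshape}(Z)$. The rank of $\operatorname{Kreshape}(G_0)$ is $r^*$, and $\kappa=\sigma_1/\sigma_{r^*}$ is its condition number.

**Definition 2.1.** An update $M\in\mathcal K$ has *accuracy* $\varepsilon$ if $\mathcal L(M)-\mathcal L^*\le\varepsilon\mathcal L(0)$.

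### 2.2 Computational Model

Instances are rational, and $s$ denotes their bit length. Approximation algorithms may be randomized and return rational factors.

**Definition 2.2.** An algorithm *attains accuracy $\varepsilon$ on random inputs* if, for every label rule $X\mapsto Y(X)$, it returns an update of accuracy $\varepsilon$ with probability at least $2/3$. The probability is over its coins and a uniform $X\in\{-1,1\}^{d\times N}$.

These inputs are independent, centered, isotropic and sub-Gaussian, as Bai et al. require.

The *size* $\nu$ of a 3-CNF formula is its number of variables plus twice its number of clauses. By the sparsification lemma (Impagliazzo et al., 2001), randomized ETH gives a constant $c_0>0$ such that no bounded-error algorithm decides satisfiability in time $O(2^{c_0\nu})$.

## 3 Main Results

Section 3.1 records what the first gradient achieves. Sections 3.2 and 3.3 remove the two assumptions of the alignment theorem in turn. Section 3.4 gives the matching algorithm and the consequences for component design.

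### 3.1 What the First Gradient Achieves

**Proposition 3.1.** *Let $\rho=\|\Sigma-I\|_2$.*

1. *If $\rho<1$, then $[G_0]_r$ has accuracy $2\rho$.*
2. *If $r=r^*$ and $\rho\kappa\sqrt r\le1/18$, then each step of*
$$M_{t+1}=\Big[M_t+\frac{G_0-M_t\Sigma}{1+\rho}\Big]_r$$
*at least halves the Frobenius distance to the global minimizer.*
3. *If $r_2=1$ and $\Sigma\succ0$, then $[G_0\Sigma^{-1/2}]_r\Sigma^{-1/2}$ is a global minimizer.*

These statements are elementary and are proved in Appendix C. The iteration is singular value projection (Jain et al., 2010), and the last formula is that of reduced-rank regression (Izenman, 1975). On random inputs with $N\ge d$, we have $\rho=O(\sqrt{d/N})$ with high probability by Lemma D.2.

### 3.2 An Accuracy Barrier on Isotropic Inputs

When $r<r^*$, the first guarantee of Proposition 3.1 cannot be improved cheaply.

**Theorem 3.2.** *Fix $\delta\in(0,1]$, $b\ge2$ and a polynomial-time computable sample size $N=N(d)$ with $d^{1+\delta}\le N\le d^b$. Set $\varepsilon=d^{-\delta}\sqrt{d/N}$.*

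1. *Assume randomized ETH. There are an absolute constant $c>0$ and a constant $C_0(\delta,b)$ with the following property. For every fixed configuration with $r_2\ge2$ and $rr_2\ge C_0$, no algorithm attains accuracy $\varepsilon$ on random inputs in time $O(d^{c\delta r^2r_2^2}s^b)$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains accuracy $\varepsilon$ on random inputs for all configurations $(2,2,r)$. The same holds for the configurations $(q,q,1)$.*

*The hard labels are a noiseless linear function of the inputs, and they satisfy $\kappa\le2$ and $r^*>r$.*

The proof, in Appendix A, rests on two constructions. First, one pair of input blocks can force the adapter's subspace to be close to $\mathbb R^r\otimes x$ for some vector $x$. The loss then contains order $r^2r_2^2$ freely chosen products of quadratic forms in $x$. Second, a typical sample covariance contains an approximate copy of *every* small symmetric matrix, at nearly the full noise scale $\sqrt{d/N}$. The labels select the copy that encodes a given formula.

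### 3.3 Inapproximability on Anisotropic Inputs

Without isotropy, the condition $r=r^*$ no longer helps, and the gap becomes much larger.

**Theorem 3.3.** *Assume randomized ETH. There is an absolute constant $c>0$ such that the following holds for every $b\ge1$. For every fixed configuration with $r_2\ge4$ and $rr_2\ge C_0(b)$, no algorithm running in time $O(d^{cr^2r_2^2}s^b)$ returns, with probability at least $2/3$ on every instance, an update $M\in\mathcal K$ with*

$$\mathcal L(M)\le d^b\mathcal L^*.$$

*This remains true on instances with $\Sigma\succ0$, $r^*=r$ and $\kappa\le2$.*

The proof is in Appendix B.

### 3.4 The Cost of Component Design

The adapter has at least $d$ parameters. However, once the factors $B^{(i)}$ are eliminated, the loss depends on the rest through only $O(r^2r_2^2)$ quadratic forms.

**Theorem 3.4.** *Given any instance, configuration and rational $\tau$, one can decide whether some $M\in\mathcal K$ has $\mathcal L(M)\le\tau$ in deterministic time $d^{O(r^2r_2^2)}s^{O(1)}$. If so, the algorithm returns such an $M$ with algebraic factors.*

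The proof is in Appendix C. The reduction for Theorem 3.2 needs only a threshold test, so its lower bound also applies to this problem.

**Remark 3.5 (Computational principles for component design).** Under randomized ETH, the three hyperparameters affect the worst-case cost of exact training as follows.

1. The value of $r_1$ does not affect the order of the exponent.
2. For $r_2=1$, the exponent is bounded independently of $r$.
3. For $r_2\ge2$ and large $rr_2$, the exponent is $\Theta(r^2r_2^2)$.

For example, $(k,1,r)$ and $(1,k,r)$ have the same parameter count and the same attainable rank. The first is solved by an SVD, while the second needs time $d^{\Theta(k^2r^2)}$ for large $k$. Thus the large $r_2$ favored by the alignment bounds also makes the optimum harder to find.

## 4 Conclusion and Limitations

In the least-squares model of Bai et al., and under randomized ETH, the first gradient gives essentially the best accuracy that can be guaranteed efficiently across configurations on random isotropic inputs. Exact training has exponent $\Theta(r^2r_2^2)$ when $r_2\ge2$ and $rr_2$ is large.

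These are worst-case statements about training loss. They contradict neither the alignment theorem nor the experiments of Bai et al. In Theorem 3.2 the labels depend on the sampled inputs, so it says nothing about a target fixed in advance or about test error. We have not optimized $c$ or $C_0$. We leave open the isotropic case $r>r^*$, and Theorem 3.3 for $r_2\in\{2,3\}$.

## A Proof of Theorem 3.2

The proof has four parts. We encode a formula in a quartic, transfer the quartic to a problem over subspaces, locate that problem inside a random covariance, and construct the labels.

**A normalization for both lower bounds.** Take $W_0=0$. The outputs form $p$ blocks of size $r_1$, and we give label zero to all but the first coordinate of each block. The zero-labelled coordinates contribute nonnegative loss, which vanishes when rows $2,\dots,r_1$ of every $A^{(i)}$ are zero. They do not affect $r^*$ or $\kappa$.

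We may therefore work with $r_1=1$ and $p$ outputs. Every update then has the form

$$M=BU_A^\top=[B_1A^\top,\dots,B_qA^\top],\qquad A\in\mathbb R^{n\times r},\quad B_u\in\mathbb R^{p\times r}, \tag{3}$$

and $A$ can be taken in $\mathrm{St}(n,r)$. The squared nonzero singular values of $\operatorname{Kreshape}(G_0)$ are the nonzero eigenvalues of $\mathrm{tr}_q(G_0^\top G_0)$.

### Part 1: A quartic with few products

Let $\varphi$ be a formula of size $\nu$, and let $K\ge1$. Put $\ell=2^{\lceil\nu/K\rceil}$ and $m=1+K\ell$, so that $m>\nu$. Index $x\in\mathbb R^m$ by $x_0$ and $x_{gi}$, where $g\le K$ and $i\le\ell$. A *selector* is a vector $w\in\{0,1\}^m$ with $w_0=1$ and exactly one nonzero entry in each group $g$.

**Lemma A.1.** *In time $\mathrm{poly}(m)$ one can construct an integer matrix $\Lambda$, with size and norm $\mathrm{poly}(m)$, such that*

$$f(x)=\|x\|^2\|\Lambda x\|^2+\sum_{g=1}^K\sum_{i<j}(i-j)^2x_{gi}^2x_{gj}^2$$

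*has the following properties.*

1. *$f(x)=\sum_{j=1}^{2K+1}(x^\top Q_jx)(x^\top Q_j'x)$, with $Q_j,Q_j'$ symmetric and of norm $\mathrm{poly}(m)$.*
2. *If $\varphi$ is satisfiable, some selector $w$ has $\Lambda w=0$, and hence $f(w)=0$.*
3. *Otherwise $f(x)\ge\gamma\|x\|^4$ for all $x$, where $\gamma=m^{-C}$ for an absolute constant $C$.*

*Proof.* Give each clause two new Boolean variables, and require their sum with the clause's three literals to equal $3$. This linear system in $\nu$ Boolean variables is solvable exactly when $\varphi$ is satisfiable.

After padding, split the variables into $K$ equal groups and list the $\ell$ assignments of each group. In each equation, replace the contribution of group $g$ by $\sum_ia_{gi}x_{gi}$, where $a_{gi}$ is its value under assignment $i$, and multiply the constant term by $x_0$. Add the equations $\sum_ix_{gi}=x_0$. The resulting system $\Lambda x=0$ has at most $2m$ rows and bounded integer coefficients. Some selector solves it exactly when $\varphi$ is satisfiable. This proves the second claim.

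The first claim follows from

$$\sum_{i<j}(i-j)^2x_{gi}^2x_{gj}^2=\Big(\sum_ix_{gi}^2\Big)\Big(\sum_ii^2x_{gi}^2\Big)-\Big(\sum_ii\,x_{gi}^2\Big)^2.$$

For the third, let $\|x\|=1$ and $f(x)=\tau^4$ with $\tau\ge0$. We may assume $m^{3/2}\tau\le1/2$. We have $\|\Lambda x\|\le\tau^2$, and $|x_{gi}x_{gj}|\le\tau^2$ for $i\ne j$. In each group, every entry except one of largest magnitude is therefore at most $\tau$ in absolute value. The remaining entry is within $m\tau$ of $x_0$.

Let $w$ select these entries. Then $\|x-x_0w\|\le m^{3/2}\tau\le1/2$, so $|x_0|\ge1/(2\sqrt m)$. Since $\Lambda w$ is a nonzero integer vector,

$$\frac1{2\sqrt m}\le|x_0|\,\|\Lambda w\|\le\tau^2+\|\Lambda\|_2m^{3/2}\tau.$$

Hence $\tau\ge1/\mathrm{poly}(m)$. ∎

### Part 2: From the quartic to subspaces

Assume $q\ge2$ and $qr\ge8$, and choose $K=\lfloor(q^2r^2-8)/16\rfloor$. Then

$$2K+1\le q^2r^2/8,\qquad K\ge q^2r^2/32.$$

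In particular $q$, $r$ and $n_0:=rm$ are all $\mathrm{poly}(m)$.

**Lemma A.2.** *One can construct symmetric matrices $F,H$ of order $qn_0$, with $\mathrm{tr}_qF=0$, $\|F\|_2\le1/2$ and $\|H\|_2\le1$, such that*

$$\Phi(A)=\langle U_A^\top HU_A,\ I+U_A^\top FU_A\rangle,\qquad A\in\mathrm{St}(n_0,r),$$

*satisfies $\max\Phi\ge0$ if $\varphi$ is satisfiable, and $\max\Phi\le-\gamma_1$ otherwise. Here $\gamma_1=m^{-C}$ for an absolute constant $C$.*

*Proof.* Consider the symmetric $qr\times qr$ matrices $Z$ whose $r\times r$ blocks satisfy $Z_{12}=0$ and $\mathrm{tr}_qZ=0$. They form a space of dimension

$$\binom{qr+1}2-r^2-\binom{r+1}2\ge\frac{(q^2-3)r^2}2\ge\frac{q^2r^2}8.$$

Choose orthonormal elements $Z^{(1)},\dots,Z^{(2K+1)}$ of this space. With $\mathbf J=J\otimes I_m$, define

$$F_1=\sum_jZ^{(j)}\otimes Q_j,\qquad H_1=\sum_jZ^{(j)}\otimes Q_j',\qquad F_2=e_1e_2^\top\otimes\mathbf J+e_2e_1^\top\otimes\mathbf J^\top.$$

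All three have $\mathrm{tr}_q$ equal to zero. The matrix $F_2$ is supported on blocks $(1,2)$ and $(2,1)$, where $F_1$ and $H_1$ vanish.

Take $\beta=\mathrm{poly}(m)$ with $\beta\ge2\|F_1+F_2\|_2$. For $\mu>0$ chosen below, set

$$F=\frac{F_1+F_2}\beta,\qquad H'=\beta(\mu F_2-H_1)-\frac\mu q\,I_q\otimes(\mathbf J\mathbf J^\top+\mathbf J^\top\mathbf J).$$

Let $\Phi'$ be $\Phi$ with $H'$ in place of $H$. Write $P=AA^\top$ and $\Psi(P)=\mathrm{tr}(U_PH_1U_PF_1)$. The block supports and partial traces make all cross terms vanish, so

$$
\begin{aligned}
\Phi'(A)&=2\mu\|A^\top\mathbf JA\|_F^2-\mu\,\mathrm{tr}\big(P(\mathbf J\mathbf J^\top+\mathbf J^\top\mathbf J)\big)-\Psi(P)\\
&=-\mu\|[P,\mathbf J]\|_F^2-\Psi(P).
\end{aligned}
$$

For a unit vector $x$, the projection $I_r\otimes xx^\top$ commutes with $\mathbf J$. Orthonormality of the $Z^{(j)}$ gives $\Psi(I_r\otimes xx^\top)=f(x)$. This settles the satisfiable case.

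Now let $\varphi$ be unsatisfiable, let $A$ be arbitrary, and put $\eta=\|[P,\mathbf J]\|_F=\|[P,\mathbf J^\top]\|_F$. Lemma D.1 gives $\|P-I_r\otimes P_{11}\|_F\le2r^2\eta$. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $P_{11}$, and let $x$ be a unit top eigenvector. The matrix $P$ has $r$ eigenvalues equal to one and the rest zero. The Hoffman–Wielandt inequality therefore yields

$$\|I_r\otimes(P_{11}-xx^\top)\|_F^2=r\Big((\mu_1-1)^2+\sum_{j\ge2}\mu_j^2\Big)\le\|P-I_r\otimes P_{11}\|_F^2.$$

Thus $\|P-I_r\otimes xx^\top\|_F\le4r^2\eta$. Since $\Psi$ is $\mathrm{poly}(m)$-Lipschitz on projections, $\Psi(P)\ge\gamma-L\eta$ for some $L=\mathrm{poly}(m)$. With $\mu=L^2/(2\gamma)$,

$$\Phi'(A)\le-\gamma+L\eta-\mu\eta^2\le-\gamma/2.$$

Finally, obtain $H$ by dividing $H'$ by a fixed power of $m$ that exceeds its norm. ∎

### Part 3: Finding a prescribed matrix in a random covariance

Put $E=I-\Sigma$, $\zeta=\sqrt{d/N}$ and $k=q^2n_0$.

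**Lemma A.3.** *Suppose $d/(qk^2)$ and $N/d$ exceed a sufficiently large absolute constant. With probability at least $0.99$ over $X$, we have $\|E\|_2=O(\zeta)$, $\|E\|_2\le1/2$, and the following. For every symmetric $H$ of order $qn_0$ with $\|H\|_2\le1$, and every $0<\lambda\le1/(2k)$, one can efficiently construct $V\in\mathrm{St}(n,n_0)$ with*

$$\|U_V^\top EU_V-\lambda\zeta H\|_2=O\big(k^2\zeta(\lambda^2+d^{-1/2})\big).$$

*The implied constants are absolute.*

*Proof.* The bounds on $E$ follow from Lemma D.2. Split each input block into its first $n_0$ coordinates and its remaining $n'=n-n_0\ge d/(2q)$ coordinates. Accordingly, write

$$E_{uv}=\begin{pmatrix}E^{00}_{uv}&\Gamma_{uv}\\ \Gamma_{vu}^\top&E^{11}_{uv}\end{pmatrix}.$$

Since $\mathbb E\|E^{00}\|_F^2\le k^2/N$, Markov's inequality gives $\|E^{00}\|_2=O(k\zeta d^{-1/2})$ with probability at least $0.999$.

Stack the $q^2$ matrices $\Gamma_{uv}$ into $\Gamma\in\mathbb R^{k\times n'}$. If $\xi_{uj}$ denotes row $(u,j)$ of $X$, then

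$$\Gamma_{(u,v,j),l}=-\langle\xi_{uj},\xi_{vl}\rangle/N,\qquad j\le n_0<l.$$

Condition on all rows with $j\le n_0$. The columns of $\sqrt N\Gamma$ are then independent. Up to a permutation of indices, their second-moment matrix is $\Omega=(I-E^{00})\otimes I_q$. Each entry is a normalized sum of independent signs, so its fourth moment is at most $3$. Consequently,

$$\mathbb E\Big\|\frac N{n'}\Gamma\Gamma^\top-\Omega\Big\|_F^2\le\frac{3k^2}{n'}.$$

This norm is at most $1/4$ with probability at least $0.999$. Also $\Omega\succeq I/2$ whenever $\|E\|_2\le1/2$. On the intersection of these events,

$$\Gamma\Gamma^\top\succeq\frac{n'}{4N}I\succeq\frac{\zeta^2}{8q}I.$$

Stack the blocks $H_{uv}$ in the same order into $\mathbf H$, so that $\|\mathbf H\|_2\le q$. Set

$$W=\frac{\lambda\zeta}2\,\Gamma^\top(\Gamma\Gamma^\top)^{-1}\mathbf H,\qquad V_0=\begin{pmatrix}I\\W\end{pmatrix}.$$

Then $\|W\|_2\le2k\lambda\le1$, and $\Gamma_{uv}W=\lambda\zeta H_{uv}/2$ for all $u,v$. Since $H$ is symmetric,

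$$U_{V_0}^\top EU_{V_0}=E^{00}+\lambda\zeta H+U_W^\top E^{11}U_W.$$

The last term has norm $O(k^2\lambda^2\zeta)$. Finally, $V=V_0(I+W^\top W)^{-1/2}$ has orthonormal columns and satisfies $\|V-V_0\|_2\le\|W\|_2^2$. Replacing $V_0$ by $V$ adds an error of the same order. ∎

### Part 4: The labels and the reduction

Work on the event of Lemma A.3, with $F,H$ from Lemma A.2. We will choose $d$ so that $p\ge qn_0$. Define

$$G=\begin{pmatrix}(I+F)^{1/2}\\0\end{pmatrix}U_V^\top\in\mathbb R^{p\times d},\qquad Y=G\Sigma^{-1}X.$$

Then $G_0=G$. The matrix $T=G^\top G=U_V(I+F)U_V^\top$ satisfies $\|T\|_2\le3/2$ and $\mathrm{tr}_qT=qVV^\top$. Hence $r^*=n_0$, $\kappa=1$ and $2\mathcal L(0)=\mathrm{tr}(T\Sigma^{-1})\le2qn_0$.

**The optimal decrease.** For $A\in\mathrm{St}(n,r)$, maximizing (2) over $B$ in (3) gives

$$\mathcal D_A=\mathrm{tr}\big((I-U_A^\top EU_A)^{-1}U_A^\top TU_A\big).$$

Put $\psi(A)=\langle U_A^\top EU_A,U_A^\top TU_A\rangle$ and $\eta=\|(I-VV^\top)A\|_F$. We have $\mathrm{tr}(U_A^\top TU_A)=q\|V^\top A\|_F^2=qr-q\eta^2$. Expanding the inverse, which has order $qr$, gives

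$$\mathcal D_A=qr-q\eta^2+\psi(A)\pm\mathrm{poly}(m)\zeta^2. \tag{4}$$

For $A'\in\mathrm{St}(n_0,r)$, Lemma A.3 gives

$$\psi(VA')=\lambda\zeta\,\Phi(A')\pm\mathrm{poly}(m)\,\zeta(\lambda^2+d^{-1/2}). \tag{5}$$

Given any $A$, let $A'\in\mathrm{St}(n_0,r)$ be a polar factor of $V^\top A$, whose singular values $\sigma_i$ lie in $[0,1]$. Then

$$\|A-VA'\|_F^2=\eta^2+\sum_i(1-\sigma_i)^2\le\eta^2+\sum_i(1-\sigma_i^2)=2\eta^2.$$

Hence $\psi(A)\le\psi(VA')+\mathrm{poly}(m)\zeta\eta$. Moreover, $\mathrm{poly}(m)\zeta\eta-q\eta^2\le\mathrm{poly}(m)\zeta^2$. Together with (4) and (5), this bounds $\mathcal D^*=\max_{\mathcal K}\mathcal D$ from above. Taking $A=VA'$ bounds it from below. For an absolute constant $C_1$, we obtain

$$\big|\mathcal D^*-qr-\lambda\zeta\max\Phi\big|\le m^{C_1}\zeta\,(\lambda^2+d^{-1/2}+\zeta). \tag{6}$$

**Choice of parameters.** Set $\lambda=\gamma_1m^{-C_1}/30$, enlarging $C_1$ if needed so that $\lambda\le1/(2k)$. Put $\omega=\lambda\zeta\gamma_1$. Let $d$ be the least multiple of $r_1q$ exceeding $r_1m^{C_2/\delta}$, where $C_2$ is a large absolute constant.

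The hypotheses of Lemma A.3 then hold, and $p\ge qn_0$. Both $d^{-1/2}$ and $\zeta$ are at most $d^{-\delta/2}\le\lambda^2$. The right side of (6) is therefore at most $\omega/10$.

**Rounding.** Compute $(I+F)^{1/2}$ and $V$ to $O(\log N)$ bits, then form $G$ and $Y$ in exact rational arithmetic. This takes time $(dN)^{O(1)}$. The Kronecker rank of $G$ remains $n_0$, and $\kappa\le2$.

Since $\Sigma\succeq I/2$, every maximizer of (2) has norm at most $4\|G\|_F=\mathrm{poly}(m)$. With enough bits, rounding therefore changes $\mathcal D^*$ by at most $\omega/10$. For the rounded instance,

$$\varphi\text{ satisfiable}\ \Rightarrow\ \mathcal D^*\ge qr-0.2\,\omega,\qquad \varphi\text{ unsatisfiable}\ \Rightarrow\ \mathcal D^*\le qr-0.8\,\omega.$$

For large $C_2$, an update of accuracy $\varepsilon$ satisfies

$$\mathcal D^*-\mathcal D(M)\le2\varepsilon\mathcal L(0)\le\mathrm{poly}(m)\,d^{-\delta}\zeta\le\omega/10.$$

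**Deciding satisfiability.** Sample $X$ and construct $Y$, using $Y=0$ if the construction fails or exceeds its time bound. Run the training algorithm, and accept if $\mathcal D(M)$ exceeds a rational threshold within $\omega/10$ of $qr-\omega/2$. The answer is correct with probability at least $2/3-0.01$, which repetition amplifies.

For a fixed configuration, $m=O(2^{\nu/K})$ and $d=O(m^{C_2/\delta})$, with $K\ge q^2r^2/32$. Also $s=d^{O(b)}$. An algorithm as in part 1 would therefore decide $\varphi$ in time $O(2^{a\nu})$, where

$$a=O\Big(c+\frac{b^2}{\delta q^2r^2}\Big)$$

with an absolute implied constant. For small $c$ and large $C_0$ we have $a<c_0$, contradicting randomized ETH.

For part 2, choose the least $r$, or the least $q$, for which $qr\ge8$ and $K\ge\nu$. Then $\ell=2$ and $m=O(\nu)$, so the reduction takes polynomial time. ∎

## B Proof of Theorem 3.3

We use the form (3). Put $h=\lfloor q/2\rfloor\ge2$ and $p_0=hr$. Apply Lemma A.1 with

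$$K=p_0\,(q-h-1)r\ge q^2r^2/8.$$

Identify its groups with the positions $g=(k,l)$ of a $p_0\times(q-h-1)r$ matrix. Extend $x\in\mathbb R^m$ to a vector $z=(z_\alpha)_{\alpha\in\mathcal I}$ by adding coordinates $z_{gik'}$ for $k'\le p_0$, $k'\ne k$.

Take the least admissible $d$ with $n\ge r|\mathcal I|$ and $p\ge p_0$, so that $m\le d\le r_1\mathrm{poly}(m)$. Outputs beyond the first $p_0$ receive label zero and can be discarded.

### Part 1: The instance

Divide the first $r|\mathcal I|$ columns of $A^\top$ into $r\times r$ matrices $Z_\alpha$, with $Z_0$ corresponding to $x_0$. Any equation

$$\sum_{u,\alpha}B_uZ_\alpha\,\xi_{u\alpha}=y,\qquad\xi_{u\alpha}\in\mathbb R^r,$$

says that the adapter fits one sample, with input $(\xi_{u\alpha})$ and label $y$. Let $S_u=e_u\otimes I_r\in\mathbb R^{p_0\times r}$ for $u\le h$. Include one sample for each column of the equations

$$B_uZ_0=S_u\quad(u\le h),\qquad B_{h+1}Z_0=S_1J+S_2J^\top, \tag{7}$$

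$$B_{h+1}Z_\alpha-B_1Z_\alpha J-B_2Z_\alpha J^\top=0\quad(\alpha\in\mathcal I). \tag{8}$$

A linear map $\xi(z)=\sum_\alpha z_\alpha(\xi_{u\alpha})_u\in\mathbb R^{qr}$ also defines a sample with label zero. When $Z_\alpha=z_\alpha I_r$ for all $\alpha$, its equation reads $B\xi(z)=0$. Split $\mathbb R^{qr}$ into parts of sizes $p_0$, $r$ and $(q-h-1)r$, and include the samples

$$\xi(z)=\big((\Lambda x)_je_1,\ 0,\ 0\big)\quad\text{for each row }j\text{ of }\Lambda, \tag{9}$$

$$\xi(z)=\Big(-i\,x_{gi}e_k-\sum_{k'\ne k}z_{gik'}e_{k'},\ 0,\ x_{gi}e_l\Big)\quad\text{for each }g=(k,l),\ i\le\ell. \tag{10}$$

Finally, include the inputs $\theta e_1,\dots,\theta e_d$ with label zero, where $\theta>0$ is chosen below. Then $\Sigma\succ0$, and $2N\mathcal L(M)$ equals $\theta^2\|M\|_F^2$ plus the squared residuals of (7)–(10).

Only (7) has nonzero labels. Thus $N^2\mathrm{tr}_q(G_0^\top G_0)$ is supported on the $r$ coordinates of $Z_0$, where it equals $hI+J^\top J+JJ^\top$. Its eigenvalues there lie in $[h,h+2]$, so $r^*=r$ and $\kappa\le\sqrt2$.

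### Part 2: The gap

**Case 1: $\varphi$ is satisfiable.** Let $x$ be a selector with $\Lambda x=0$, and let $D_{kl}$ be the index it selects in group $(k,l)$. Set

$$z_{gik'}=D_{k'l}x_{gi},\qquad Z_\alpha=z_\alpha I_r,\qquad B=[\,I_{p_0},\ S_1J+S_2J^\top,\ D\,],$$

and set the unused columns of $A^\top$ to zero. All of (7)–(10) hold. Hence $2N\mathcal L^*\le\theta^2m^{C_3}$ for an absolute constant $C_3$.

**Case 2: $\varphi$ is unsatisfiable.** Let $R\ge m$ and $\theta=R^{-C_4}$, where $C_4$ is a large absolute integer. Suppose that $2N\mathcal L(M)\le\theta^2R^2$. Then $\|M\|_F\le R$, and the residuals have total norm at most $\theta R<1/2$.

By (7), $\sigma_{\min}(B_1Z_0)\ge1/2$, so $Z_0$ is invertible. Replacing $B_u$ by $B_uZ_0$ and $A^\top$ by $Z_0^{-1}A^\top$ preserves $M$ and makes $Z_0=I$. Now $\|B\|_F\le R$, and $\|Z_\alpha\|_F\le2\|B_1Z_\alpha\|_F\le2R$.

Write $\approx$ for equality up to an error $\theta R^{O(1)}$, where the exponent is absolute and independent of $C_4$. Equation (7) gives $B\approx[I_{p_0},\ S_1J+S_2J^\top,\ D]$ for some $D$. Equation (8) then gives

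$$S_1[J,Z_\alpha]+S_2[J^\top,Z_\alpha]\approx0.$$

The two terms occupy disjoint rows, so both commutators are $\approx0$. Lemma D.1, with scalar blocks, gives $Z_\alpha\approx z_\alpha I_r$, where $z_\alpha=(Z_\alpha)_{11}$. In particular $x_0=1$ and $|z_\alpha|\le2R$.

Equation (9) now gives $\Lambda x\approx0$, and row $k$ of (10) gives $(D_{kl}-i)x_{gi}\approx0$. Therefore

$$(i-j)x_{gi}x_{gj}=x_{gi}(D_{kl}-j)x_{gj}-x_{gj}(D_{kl}-i)x_{gi}\approx0.$$

Thus $f(x)\le\theta R^{O(1)}$, whereas Lemma A.1 gives $f(x)\ge\gamma$. This is impossible for large $C_4$. Every update therefore has $2N\mathcal L(M)>\theta^2R^2$.

### Part 3: The reduction

Choose an integer $R=d^{O(b)}$ with $R\ge m$ and $R^2>d^bm^{C_3}$. A $d^b$-approximation then distinguishes the two cases. The instance has bit length $b\,d^{O(1)}$, and $d=O(2^{O(\nu/K)})$.

The assumed algorithm would decide $\varphi$ in time $O(2^{a\nu})$ with $a=O(c+b/(q^2r^2))$. For small $c$ and large $C_0(b)$, this contradicts randomized ETH. ∎

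## C Proofs of the Upper Bounds

### Proof of Proposition 3.1

**Part 1.** Put $a=\|[G_0]_r\|_F$. By (2), $\mathcal D([G_0]_r)\ge(1-\rho)a^2$. Every $M\in\mathcal K$ satisfies $\langle G_0,M\rangle\le a\|M\|_F$, so

$$\mathcal D(M)\le2a\|M\|_F-(1-\rho)\|M\|_F^2\le\frac{a^2}{1-\rho}.$$

Thus $[G_0]_r$ achieves at least a fraction $(1-\rho)^2\ge1-2\rho$ of the optimal decrease in loss. That decrease is at most $\mathcal L(0)$.

**Part 2.** The map $\mathcal T(M)=M+(G_0-M\Sigma)/(1+\rho)$ is $2\rho$-Lipschitz. Let $M^*$ be a global minimizer, which exists because $\Sigma\succ0$ and $\mathcal K$ is closed. Put $Z=\mathcal T(M^*)$. Since $\Sigma\preceq(1+\rho)I$, every $M\in\mathcal K$ satisfies

$$0\le2\mathcal L(M)-2\mathcal L(M^*)\le(1+\rho)\big(\|M-Z\|_F^2-\|M^*-Z\|_F^2\big).$$

Hence $M^*$ is a nearest point of $\mathcal K$ to $Z$.

From $\mathcal D(M^*)\ge0$ we get $\|M^*\|_F\le3\|G_0\|_F$. Taking singular values after $\operatorname{Kreshape}$,

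$$\|(1+\rho)Z-G_0\|_F\le6\rho\|G_0\|_F\le6\rho\kappa\sqrt r\,\sigma_r(G_0)\le\sigma_r(G_0)/3.$$

Weyl's inequality gives $\sigma_{r+1}(Z)\le\sigma_r(Z)/2$. So $M^*$ is also a nearest point of $\mathcal K$ to $M^*+2(Z-M^*)$. For $D=M_{t+1}-M^*$, this implies $4\langle D,Z-M^*\rangle\le\|D\|_F^2$.

Since $M_{t+1}$ is a nearest point to $\mathcal T(M_t)$,

$$\|D\|_F^2\le2\langle D,\mathcal T(M_t)-M^*\rangle\le4\rho\|D\|_F\|M_t-M^*\|_F+\tfrac12\|D\|_F^2.$$

Therefore $\|D\|_F\le8\rho\|M_t-M^*\|_F\le\frac12\|M_t-M^*\|_F$. This also shows that $M^*$ is unique.

**Part 3.** When $r_2=1$, we have $(B\otimes A)S=B\otimes(AS)$, so $\mathcal K\Sigma^{1/2}=\mathcal K$. Up to a constant, $2\mathcal L(M)=\|M\Sigma^{1/2}-G_0\Sigma^{-1/2}\|_F^2$. The claim follows. ∎

### Proof of Theorem 3.4

We may assume $r\le d^2$, since further components do not enlarge $\mathcal K$. Reshape input $t$ into $X_t\in\mathbb R^{n\times q}$, and column $t$ of $Y-W_0X$ into $Y_t\in\mathbb R^{r_1\times p}$. Put

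$$Z_t=[A^{(1)}X_t,\dots,A^{(r)}X_t],\qquad B=[B^{(1)},\dots,B^{(r)}].$$

The reshaped output of the adapter is $Z_tB^\top$. With $S=\frac1N\sum_tZ_t^\top Z_t$ and $R=\frac1N\sum_tY_t^\top Z_t$,

$$2\mathcal L(M)=2\mathcal L(0)-2\langle B,R\rangle+\mathrm{tr}(BSB^\top).$$

For fixed $A^{(i)}$, this least-squares problem is solved by $B=RS^+$, where $S^+$ is the pseudoinverse. We may thus restrict to $B=R\Xi$ with $\Xi\in\mathbb R^{qr\times qr}$. Put $T=R^\top R$. A loss of at most $\tau$ is attainable exactly when

$$2\mathcal L(0)-2\,\mathrm{tr}(\Xi^\top T)+\mathrm{tr}(\Xi^\top T\Xi S)+y^2-2\tau=0$$

has a real solution in the $A^{(i)}$, $\Xi$ and a scalar $y$.

The left side has degree at most four in the $3q^2r^2+1$ entries of $S$, $T$, $\Xi$ and $y$. Each entry has degree at most two in the $d^{O(1)}$ unknowns. After clearing denominators, Lemma D.3 decides solvability and finds a solution within the stated time. ∎

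## D Basic Lemmas

**Lemma D.1.** *Let $Z$ be an $r\times r$ block matrix with square blocks $Z_{ij}$, and let $\mathbf J=J\otimes I$. If $\|[Z,\mathbf J]\|_F\le\eta$ and $\|[Z,\mathbf J^\top]\|_F\le\eta$, then $\|Z-I_r\otimes Z_{11}\|_F\le2r^2\eta$.*

*Proof.* The matrix $e_1e_i^\top=J^{r-1}(J^\top)^{r-i}$ is a product of at most $2r$ factors of spectral norm at most one. The product rule for commutators gives $\|[Z,e_1e_i^\top\otimes I]\|_F\le2r\eta$. Block $(1,j)$ of this commutator is $\delta_{ij}Z_{11}-Z_{ij}$. Thus each of the $r$ block rows of $Z-I_r\otimes Z_{11}$ has norm at most $2r\eta$. ∎

**Lemma D.2** (special case of Vershynin, 2018, Theorem 4.6.1). *If $X$ is uniform on $\{-1,1\}^{d\times N}$ and $N\ge d$, then $\|XX^\top/N-I\|_2\le C\sqrt{d/N}$ with probability at least $1-2e^{-d}$, for an absolute constant $C$.*

**Lemma D.3** (Grigoriev and Pasechnik, 2005, Theorem 1.2). *Let $Q_1,\dots,Q_k$ be integer polynomials of degree at most two in $v$ variables, and let $P$ be an integer polynomial of degree at most $e$ in $k$ variables. In $(ev)^{O(k)}$ arithmetic operations, one can compute real univariate representations of a set of points of $\{x\in\mathbb R^v:P(Q_1(x),\dots,Q_k(x))=0\}$ that meets every connected component. All bit lengths are at most $(ev)^{O(k)}$ times that of the input.*
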